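\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Bker}{\mathcal{B}^{\mathrm{ker}}_{\cF}}
\newcommand{\Btr}{\mathcal{B}^{\mathrm{tr}}_{\cF}}
\newcommand{\Hel}{D_{\mathrm{H}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\oV}{\overline{V}}

\title{The Regret of Multi-Agent Maximize-to-Explore:\\ A Convexity Perspective}
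\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem of Xiong, Liu, Wang and Yang for MAMEX, an algorithm that learns Nash, coarse correlated and correlated equilibria of general-sum Markov games under general function approximation. By convexity, the inequality that defines their Multi-Agent Decoupling Coefficient extends from pure policies to mixtures with the same constant. This gives a deterministic bound on the regret. One application of Markov's inequality then finishes the proof for all three equilibria, in both the model-free and the model-based setting. No truncation is needed, and neither is the Azuma--Hoeffding or the Freedman inequality.

We also settle the passage from finite model classes to bracketing numbers, which the original paper leaves to a citation. The stated bound holds when transition kernels are bracketed. When trajectory laws are bracketed, as in the printed definition, it holds after the regularization weight is multiplied by the horizon. An example shows that it is false without this change.
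\end{abstract}

\tableofcontents

\section{Introduction}

In multi-agent reinforcement learning (MARL), several agents with different rewards act in one unknown environment. The usual model is a general-sum Markov Game (MG), and the usual goal is to learn a Nash equilibrium (NE), a coarse correlated equilibrium (CCE) or a correlated equilibrium (CE). When the state space is large, the learner works with a hypothesis class $\cF$ of action-value functions (the model-free setting) or of transition kernels (the model-based setting).

Xiong, Liu, Wang and Yang \cite{XLWY} handle all these cases with one algorithm, Multi-Agent Maximize-to-Explore (MAMEX). In episode $k$ it assigns optimistic payoffs to the pure policies, computes an equilibrium $\pi^k$ of the resulting normal-form game, and executes a sample $\zeta^k\sim\pi^k$. Their main theorem states that, with regularization weight $\eta=4/\sqrt K$ and with probability at least $1-\delta$,
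\begin{align}\label{eq:claim}
\Reg(K)\le\widetilde{\cO}\big(nH\sqrt K\,\Upsilon_{\cF,\delta}+nd\sqrt K+ndH\big).
\end{align}
Here $n$ is the number of agents, $H$ the horizon, $K$ the number of episodes, and $d$ the Multi-Agent Decoupling Coefficient (MADC). The factor $\Upsilon_{\cF,\delta}$ measures the size of $\cF$ through a covering or bracketing number.

Much of the original proof deals with a mismatch. Regret is measured at the mixtures $\pi^k$, whereas the MADC concerns pure policies. The proof therefore moves from $\pi^k$ to $\zeta^k$ by the Azuma--Hoeffding inequality. The quantity being moved contains a cumulative loss, which must first be bounded on a good event and truncated. This is done separately in the two settings, on top of three concentration lemmas for the losses. This raises a question:

\begin{center}
Can MAMEX be analyzed without ever moving from $\pi^k$ to the executed policy $\zeta^k$?
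\end{center}

It can. Freeze a run of the algorithm and draw \emph{fresh, independent} pure policies $\upsilon^k\sim\pi^k$. The MADC inequality holds for every outcome of these draws, so it holds on average. The training error is linear in the policy that collects the data, so the average is an inequality about the mixtures themselves. This step has no error term and no failure probability.

\medskip\noindent\textbf{Our Contributions.} There are two.

$\bullet$ We prove the regret bound, with explicit constants and no hidden logarithms (Theorem~\ref{thm:main}), from two short lemmas shared by both settings and all three equilibria. One is deterministic and rests on the averaging just described. The other is a one-sided exponential moment bound. Together they replace two uses of Freedman's inequality, a separate likelihood martingale bound, two truncations, two uses of Azuma--Hoeffding, and the separate arguments for CE.

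$\bullet$ We complete and correct the model-based statement. The proof in \cite[\S B.8]{XLWY} treats finite classes and refers to the literature for brackets. Theorem~\ref{thm:main} covers finite classes and brackets of transition kernels. The definition printed in \cite{XLWY} instead brackets trajectory laws. With that definition, \eqref{eq:claim} holds for $\eta=4H/\sqrt K$ (Theorem~\ref{thm:traj}) and is \emph{false} for $\eta=4/\sqrt K$ (Theorem~\ref{thm:counter}). So some correction is unavoidable, and we prove the bound under each of these two.

\section{Related Work}

\paragraph{Markov Games.}
Littman \cite{Littman} proposed MGs as a framework for MARL. For tabular general-sum games, Liu et al.\ \cite{LYBJ} learn NE, CCE and CE by computing equilibria of optimistic payoffs. We describe each equilibrium notion by its set of permitted deviations, following Greenwald and Jafari \cite{GJ}.

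\paragraph{MARL with Function Approximation.}
MAMEX extends the MEX algorithm of Liu et al.\ \cite{MEX}, and the MADC extends the coefficients of Dann et al.\ \cite{Dann} and Zhong et al.\ \cite{GEC}. Other algorithms for general function classes appear in \cite{CMB,FFGR,WLBJ}. More recently, Yang et al.\ \cite{VMG} analyze a different value-biased algorithm under linear function approximation, and Ghosh, Atia and Wang \cite{GAW} adapt MAMEX and the MADC to distributionally robust games. We know of no earlier simplification of the proof in \cite{XLWY}. The comparison of an optimistic payoff with the payoff of the true hypothesis, which is Step~1 of \S\ref{sec:pathwise}, is taken from \cite{MEX,XLWY}.

\paragraph{Concentration and Decoupling.}
The probabilistic tools we use are classical. The fresh draws form a decoupled tangent sequence in the sense of \cite{dlPG}. Exponential moment bounds for likelihoods appear in \cite{Zhang,FLAMBE,FKQR}, and brackets are treated in \cite{vdG,OMLE}. Handling square loss and log loss through one moment condition is the idea behind the central condition of \cite{vE}. The debiased Bellman loss and its variance bound come from \cite{ASM,GOLF}. Li, Zhao and Gu \cite{LZG} combine decoupling inequalities with exponential moments and Markov's inequality to bound the realized regret of feel-good Thompson sampling in contextual bandits. What we add is the use of averaging on the MADC inequality itself, the resulting short proof, and the counterexample.

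\section{Models and Preliminaries}

The setting is that of \cite{XLWY}, in lighter notation.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. Densities are taken with respect to fixed base measures. The squared Hellinger distance is $\Hel^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. The symbol $\cO$ hides absolute constants, and $\widetilde\cO$ also hides polylogarithmic factors in $H$ and $K$. Inside either symbol, logarithms are read as at least $1$.

\subsection{Markov Games}

\textbf{General-Sum Markov Games.}
The game has $n$ agents and horizon $H$, and starts at $s_1\sim\rho$. At step $h$ the agents take a joint action $a_h$, agent $i$ receives the known reward $r_h^{(i)}(s_h,a_h)$, and the next state is $s_{h+1}\sim\PP_h(\cdot\mid s_h,a_h)$. Each agent's total reward lies in $[0,R]$, where $1\le R\le H$.

Agent $i$ has a finite set $\Pi_i$ of Markov policies, which may be stochastic. The elements $\upsilon$ of $\Pi=\prod_i\Pi_i$ are the \emph{pure policies}, and the elements $\pi$ of $\Delta(\Pi)$ are the \emph{joint policies}. We identify $\upsilon$ with its point mass. Let $V^{(i)}(\upsilon)$ and $Q^{(i),\upsilon}=(Q_h^{(i),\upsilon})_{h\in[H]}$ be the expected total reward and the action-value function of agent $i$ under $\upsilon$.

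An \emph{episode} is a pair $z=(\zeta,\tau)$ of a pure policy and a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We write $\EE_\pi$ for the expectation over an episode in which $\zeta\sim\pi$ and $\tau$ is generated by $\zeta$ in the true game.

\medskip\noindent\textbf{Online Learning and Solution Concepts.}
A map $\phi:\Pi_i\to\Pi_i$ acts on $\upsilon\in\Pi$ by changing its $i$-th coordinate. Let $\Phi_i$ consist of the constant maps for NE and CCE, and of all maps for CE.

\begin{definition}[Equilibrium and Regret]
For a payoff function $U:\Pi\to\mathbb R$, let
\[
\Gap_i(\pi;U)=\max_{\phi\in\Phi_i}\EE_{\upsilon\sim\pi}\big[U(\phi(\upsilon))-U(\upsilon)\big].
\]
A joint policy $\pi$ is an equilibrium for payoffs $U_1,\dots,U_n$ if $\Gap_i(\pi;U_i)\le0$ for all $i$. For NE, it must also be a product distribution. The regret of $\pi^1,\dots,\pi^K$ is
\[
\Reg(K)=\sum_{i=1}^n\sum_{k=1}^K\Gap_i(\pi^k;V^{(i)}).
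\]
\end{definition}
A best response can always be chosen pure, so these are the NE-, CCE- and CE-regrets of \cite{XLWY}.

\subsection{Function Approximation}

\textbf{Model-Based Function Approximation.}
A hypothesis $f\in\cF$ specifies transition densities $\PP_{h,f}$, $h\in[H]$. We set $\cF^{(i)}=\cF$ and let $V_f^{(i)}(\upsilon)$ be the value of $\upsilon$ in the model $f$. The discrepancy of $f$ on data collected by $\pi$ is
\[
\ell^{(i)}(\pi;f,\upsilon)=\sum_{h=1}^H\EE_\pi\,\Hel^2\big(\PP_{h,f}(\cdot\mid s_h,a_h),\PP_h(\cdot\mid s_h,a_h)\big).
\]
It depends on neither $i$ nor $\upsilon$, and we also write it as $\ell(\pi;f)$.

\medskip\noindent\textbf{Model-Free Function Approximation.}
Here $\cF^{(i)}=\prod_{h=1}^H\cF_h^{(i)}$, where $\cF_h^{(i)}$ consists of real functions of $(s,a)$, and $\cF^{(i)}_{H+1}=\{0\}$. Write $f_h(s,\upsilon)=\EE_{a\sim\upsilon_h(\cdot\mid s)}f_h(s,a)$ and $V_f^{(i)}(\upsilon)=\EE_{s\sim\rho}f_1(s,\upsilon)$. The Bellman operator and the discrepancy are
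\begin{align*}
(\cT_h^{(i),\upsilon}f_{h+1})(s,a)&=r_h^{(i)}(s,a)+\EE_{s'\sim\PP_h(\cdot\mid s,a)}f_{h+1}(s',\upsilon),\\
\ell^{(i)}(\pi;f,\upsilon)&=\sum_{h=1}^H\EE_\pi\Big[\big(f_h-\cT_h^{(i),\upsilon}f_{h+1}\big)(s_h,a_h)^2\Big].
\end{align*}
As in \cite[\S B.6]{XLWY}, the residuals of all hypotheses are taken to be bounded:
\begin{align}\label{eq:bounded}
\big|f_h(s,a)-r_h^{(i)}(s,a)-f_{h+1}(s',\upsilon)\big|\le3R.
\end{align}

\begin{assumption}[Realizability and Completeness]\label{ass:real}
In the model-based setting, $\cF$ contains the true model $f^*$. In the model-free setting, $Q^{(i),\upsilon}\in\cF^{(i)}$ and $\cT_h^{(i),\upsilon}\cF_{h+1}^{(i)}\subseteq\cF_h^{(i)}$ for all $i$, $h$ and $\upsilon\in\Pi$.
\end{assumption}

\noindent\textbf{Covering Number and Bracketing Number.}
Let $\cN_{\mathcal H}(\varepsilon)$ be the least size of a subset of $\mathcal H$ that is $\varepsilon$-dense in the supremum norm. In the model-free setting put
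\[
N=\max_{i,h}\cN_{\cF_h^{(i)}}(1/K).
\]
A cover of a product projects to a cover of each factor, so $N\le\max_i\cN_{\cF^{(i)}}(1/K)$.

\begin{definition}[Kernel Bracketing Number]
A kernel $\varepsilon$-bracket is a pair of functions $g_1\le g_2$ of $(s,a,s')$ with $\int(g_2-g_1)(s,a,s')\,\mathrm ds'\le\varepsilon$ for all $(s,a)$. It contains $\PP_{h,f}$ if $g_1\le\PP_{h,f}\le g_2$. Let $\Bker(\varepsilon)$ be the maximum over $h$ of the least number of such brackets needed to contain every $\PP_{h,f}$, $f\in\cF$. In particular, $\Bker(\varepsilon)\le|\cF|$.
\end{definition}

\noindent\textbf{Multi-Agent Decoupling Coefficient.}
The following condition bounds prediction error by training error.

\begin{assumption}[Finite MADC \cite{XLWY}]\label{ass:madc}
There is a constant $d\ge1$ such that, for all $i\in[n]$, $\mu>0$, $f^1,\dots,f^K\in\cF^{(i)}$ and \emph{pure} policies $\upsilon^1,\dots,\upsilon^K$,
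\begin{align}\label{eq:madc}
\sum_{k=1}^K\Big(V_{f^k}^{(i)}(\upsilon^k)-V^{(i)}(\upsilon^k)-\frac1\mu\sum_{t<k}\ell^{(i)}(\upsilon^t;f^k,\upsilon^k)\Big)\le\mu d+6dH.
\end{align}
The least such $d$ is the MADC.
\end{assumption}

\section{Algorithm and Results}

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{MAMEX \cite{XLWY}, with weight $\eta>0$}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE For all $i$ and $\upsilon\in\Pi$, set $\oV_i^k(\upsilon)=\sup_{f\in\cF^{(i)}}\big\{V_f^{(i)}(\upsilon)-\eta L^{(i),k-1}(f,\upsilon)\big\}$.
\STATE Let $\pi^k$ be any equilibrium of the chosen type for the payoffs $\oV_1^k,\dots,\oV_n^k$.
\STATE Draw $\zeta^k\sim\pi^k$, execute it, and record the episode $z^k=(\zeta^k,\tau^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Model-Free Algorithm.}
With targets $y_h^t=r_h^{(i)}(s_h^t,a_h^t)+f_{h+1}(s_{h+1}^t,\upsilon)$, the loss is\footnote{The display defining this loss in \cite{XLWY} squares the residual twice and places the infimum inside the sum over episodes. We use the standard form, which is the one analyzed in \cite[\S B.7]{XLWY}.}
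\begin{align}\label{eq:mfloss}
L^{(i),k-1}(f,\upsilon)=\sum_{h=1}^H\Big[\sum_{t<k}\big(f_h(s_h^t,a_h^t)-y_h^t\big)^2-\inf_{g\in\cF_h^{(i)}}\sum_{t<k}\big(g(s_h^t,a_h^t)-y_h^t\big)^2\Big].
\end{align}

\noindent\textbf{Model-Based Algorithm.}
The loss is the same for all $i$ and $\upsilon$:
\[
L^{(i),k-1}(f,\upsilon)=L^{k-1}(f)=-\sum_{h=1}^H\sum_{t<k}\log\PP_{h,f}(s_{h+1}^t\mid s_h^t,a_h^t).
\]

\subsection{Theoretical Results}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:real} and~\ref{ass:madc} hold. Let $K\ge1$, $\eta>0$ and $\delta\in(0,1)$, and put
\[
\iota=\begin{cases}144R^2\log\big(eN^2|\Pi|/\delta\big)&\text{in the model-free setting},\\[2pt]
2\log\big(e\,\Bker(1/K)/\delta\big)&\text{in the model-based setting}.\end{cases}
\]
For each of NE, CCE and CE, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:main}
\Reg(K)\le n\Big(\eta HK\iota+\frac{2d}{\eta}+6dH\Big).
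\end{align}
In particular, $\eta=4/\sqrt K$ gives
\[
\Reg(K)\le4nH\sqrt K\,\iota+\tfrac12nd\sqrt K+6ndH=\cO\big(nH\sqrt K\,\Upsilon_{\cF,\delta}+nd\sqrt K+ndH\big),
\]
where $\Upsilon_{\cF,\delta}=R^2\log(\max_i\cN_{\cF^{(i)}}(1/K)\,|\Pi|/\delta)$ in the model-free setting and $\Upsilon_{\cF,\delta}=\log(\Bker(1/K)/\delta)$ in the model-based setting.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

This is the bound \eqref{eq:claim}, for the same algorithm and the same weight. In the model-free setting it is slightly stronger, because $N$ covers a single step of $\cF^{(i)}$. Optimizing \eqref{eq:main} over $\eta$ gives $n\sqrt{8dHK\iota}+6ndH$.

\section{Relationships between Trajectory Brackets and Regret}\label{sec:traj}

We now turn to the bracketing number as printed in \cite{XLWY}. The proof of Theorem~\ref{thm:main} does not use this section. Let $p_f^\pi$ be the density of the trajectory under a policy $\pi$ in the model $f$.

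\begin{definition}[Trajectory Bracketing Number]
A trajectory $\varepsilon$-bracket is a pair of functions $g_1\le g_2$ of $(\pi,\tau)$ with $\|g_2(\pi,\cdot)-g_1(\pi,\cdot)\|_1\le\varepsilon$ for every policy $\pi$. It contains $f$ if $g_1(\pi,\tau)\le p_f^\pi(\tau)\le g_2(\pi,\tau)$ for all $\pi$ and $\tau$. Let $\Btr(\varepsilon)$ be the least number of such brackets needed to contain every $f\in\cF$.
\end{definition}

The norm is not specified in \cite{XLWY}. We take the $L^1$ norm, as in \cite{OMLE}.

\begin{theorem}[Regret with Trajectory Brackets]\label{thm:traj}
Consider the model-based setting under Assumptions~\ref{ass:real} and~\ref{ass:madc}, with any $\eta>0$. For each of NE, CCE and CE, with probability at least $1-\delta$,
\[
\Reg(K)\le n\Big(2\eta K\log\frac{e\,\Btr(1/K)}{\delta}+\frac{4Hd}{\eta}+6dH\Big).
\]
In particular, $\eta=4H/\sqrt K$ gives \eqref{eq:claim} with $\Upsilon_{\cF,\delta}=\log(\Btr(1/K)/\delta)$.
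\end{theorem}
\begin{proof}
See \S\ref{sec:prooftraj}.
\end{proof}

For $\eta=4/\sqrt K$, the middle term is $nHd\sqrt K$ rather than $nd\sqrt K$. The next theorem shows that this factor of $H$ is necessary, up to a logarithm.

\begin{theorem}[A Correction Is Necessary]\label{thm:counter}
For every $H\ge3$ and $K=H^4$, there is a finite game with $n=1$ and $R=3$, and a model class containing $f^*$, with $d\le4H$ and $\Btr(1/K)\le H^2+1$, on which Algorithm~\ref{alg} with $\eta=4/\sqrt K$ has
\[
\Reg(K)\ge\frac{K}{10\log K}\qquad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
See \S\ref{sec:proofcounter}.
\end{proof}

For this game and fixed $\delta$, \eqref{eq:claim} with trajectory brackets would give $\widetilde\cO(K^{3/4})$, a contradiction for large $H$. The same holds if brackets are measured in any $\ell_p$ norm with $1\le p\le\infty$, since these norms are at most the $\ell_1$ norm. The cause is that one trajectory bracket can hold many models that disagree only on an event they all consider rare. The true game may nevertheless visit that event in every episode.

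\section{Conclusion}

The MADC inequality for pure policies implies the same inequality for mixtures. With this observation, the regret theorem for MAMEX reduces to a deterministic comparison and one exponential moment bound. The two settings differ only in how the loss is controlled by that bound, and the equilibrium notion enters in a single line. For large model classes, the correct weight $\eta$ depends on whether kernels or trajectories are bracketed.

\appendix

\section{Proof of Main Results}\label{app:main}

When an agent $i$ is fixed, we drop it from the notation. Let $f^\upsilon$ denote the true hypothesis for $\upsilon$, namely $Q^\upsilon$ in the model-free setting and $f^*$ in the model-based setting. In both settings $f^\upsilon\in\cF$ and $V_{f^\upsilon}(\upsilon)=V(\upsilon)$.

\begin{lemma}[Pathwise Regret Lemma]\label{lem:path}
Fix an agent and a run of Algorithm~\ref{alg}. Suppose that $c>0$ and $\beta^1,\dots,\beta^K$ satisfy
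\begin{align}\label{eq:loss}
L^{k-1}(f,\upsilon)-L^{k-1}(f^{\upsilon'},\upsilon')\ge c\sum_{t<k}\ell(\pi^t;f,\upsilon)-\beta^k
\end{align}
for all $k\in[K]$, $f\in\cF$ and $\upsilon,\upsilon'\in\Pi$. Then
\[
\sum_{k=1}^K\Gap(\pi^k;V)\le\eta\sum_{k=1}^K\beta^k+\frac{d}{c\eta}+6dH.
\]
\end{lemma}
\begin{proof}
See \S\ref{sec:pathwise}.
\end{proof}

The second lemma controls the $\beta^k$. Let $\cG$ be a set of pairs $(Z,D)$, where $Z$ maps episodes to $(-\infty,\infty]$ and $D$ maps joint policies to $[0,\infty)$. Call $\cG$ \emph{$M$-dominated} if there is a set $\cU$ of at most $M$ functions on episodes such that each $(Z,D)\in\cG$ has some $u\in\cU$ with
\begin{align}\label{eq:dom}
e^{-Z}\le u\qquad\text{and}\qquad\EE_\pi u\le1-D(\pi)+1/K\quad\text{for all }\pi\in\Delta(\Pi).
\end{align}
Along a run of the algorithm, define
\begin{align}\label{eq:W}
W^k(\cG)=\sup_{(Z,D)\in\cG}\ \sum_{t<k}\big(D(\pi^t)-Z(z^t)\big).
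\end{align}

\begin{lemma}[Concentration Lemma]\label{lem:conc}
If $\cG_1,\dots,\cG_m$ are $M$-dominated, then with probability at least $1-\delta$,
\[
\sum_{j=1}^m\sum_{k=1}^KW^k(\cG_j)\le mK\log(eM/\delta).
\]
\end{lemma}
\begin{proof}
See \S\ref{sec:conc}.
\end{proof}

\subsection{Proof of Model-Free Version of Theorem~\ref{thm:main}}

\begin{proof}
Fix $i$ and $h$. For $\theta=(g,f_{h+1},\upsilon)\in\cF_h\times\cF_{h+1}\times\Pi$, define the following functions of an episode, with $g$ short for $g(s_h,a_h)$:
\[
y=r_h(s_h,a_h)+f_{h+1}(s_{h+1},\upsilon),\qquad\bar y=(\cT_h^\upsilon f_{h+1})(s_h,a_h),\qquad X_\theta=(g-y)^2-(\bar y-y)^2.
\]
Since $\EE_\pi[y\mid s_h,a_h]=\bar y$, we have $\EE_\pi X_\theta=\EE_\pi(g-\bar y)^2=:\ell_\theta(\pi)$. Put $\lambda=1/(72R^2)$, and let $\cG_{i,h}$ consist of the pairs $(\lambda X_\theta,\lambda\ell_\theta/2)$.

\emph{Domination.} By \eqref{eq:bounded} and completeness, $|g-y|$ and $|\bar y-y|$ are at most $3R$. Hence $|X_\theta|\le9R^2$ and $|X_\theta|\le6R|g-\bar y|$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
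\[
\EE_\pi e^{-\lambda X_\theta}\le1-\lambda\ell_\theta(\pi)+36R^2\lambda^2\ell_\theta(\pi)=1-\lambda\ell_\theta(\pi)/2.
\]
Round $g$ and $f_{h+1}$ to minimal $1/K$-covers of their classes, and call the result $\theta'$. This moves each of $g-y$ and $\bar y-y$ by at most $2/K$, so $\lambda|X_\theta-X_{\theta'}|\le24R\lambda/K\le1/(3K)$. Thus $u=\exp(1/(3K)-\lambda X_{\theta'})$ satisfies
\[
e^{-\lambda X_\theta}\le u\le e^{2/(3K)}e^{-\lambda X_\theta}\le(1+1/K)\,e^{-\lambda X_\theta}.
\]
The last two displays give \eqref{eq:dom}, so $\cG_{i,h}$ is $N^2|\Pi|$-dominated.

\emph{The loss.} Fix $k$ and write $S_h(\theta)=\sum_{t<k}X_\theta(z^t)$ and $w_h=W^k(\cG_{i,h})/\lambda$. By \eqref{eq:W} and \eqref{eq:mfloss},
\begin{gather*}
S_h(\theta)\ge\frac12\sum_{t<k}\ell_\theta(\pi^t)-w_h\ge-w_h,\\
L^{k-1}(f,\upsilon)=\sum_{h=1}^H\Big[S_h(f_h,f_{h+1},\upsilon)-\inf_{g\in\cF_h}S_h(g,f_{h+1},\upsilon)\Big].
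\end{gather*}
The sum $S_h(g,f_{h+1},\upsilon)$ vanishes at $g=\cT_h^\upsilon f_{h+1}\in\cF_h$. So each infimum is at most $0$, and for a true hypothesis the first term in each bracket is $0$. Therefore
\[
L^{k-1}(f,\upsilon)\ge\frac12\sum_{t<k}\ell(\pi^t;f,\upsilon)-\sum_hw_h,\qquad L^{k-1}(f^{\upsilon'},\upsilon')\le\sum_hw_h.
\]
Hence \eqref{eq:loss} holds with $c=1/2$ and $\beta^k=144R^2\sum_hW^k(\cG_{i,h})$. Sum Lemma~\ref{lem:path} over the agents and apply Lemma~\ref{lem:conc} to the $nH$ sets $\cG_{i,h}$. This gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Model-Based Version of Theorem~\ref{thm:main}}\label{sec:mb}

\begin{proof}
Discard the null set of episodes whose true density is zero. For each $h$, let $\cG_h$ consist of the following pairs, one for each $f\in\cF$:
\[
Z=\frac12\log\frac{\PP_h(s_{h+1}\mid s_h,a_h)}{\PP_{h,f}(s_{h+1}\mid s_h,a_h)},\qquad
D(\pi)=\frac12\EE_\pi\,\Hel^2\big(\PP_{h,f}(\cdot\mid s_h,a_h),\PP_h(\cdot\mid s_h,a_h)\big).
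\]
Take a minimal family of kernel $1/K$-brackets, let $g_2$ be the upper function of one containing $\PP_{h,f}$, and put $u=\sqrt{g_2/\PP_h}$, evaluated at $(s_h,a_h,s_{h+1})$. Then $e^{-Z}\le u$. Lemma~\ref{lem:bracket}, applied conditionally on $(s_h,a_h)$, gives the other half of \eqref{eq:dom}. So $\cG_h$ is $\Bker(1/K)$-dominated.

Summing \eqref{eq:W} over $h$ gives, for every $f$,
\[
\sum_{t<k}\ell(\pi^t;f)-\big(L^{k-1}(f)-L^{k-1}(f^*)\big)\le2\sum_hW^k(\cG_h).
\]
This is \eqref{eq:loss}, for every agent, with $c=1$ and $\beta^k=2\sum_hW^k(\cG_h)$. Lemmas~\ref{lem:path} and~\ref{lem:conc} give \eqref{eq:main}.
\end{proof}

\section{Proof of Theorems and Lemmas}

\subsection{Proof of Lemma~\ref{lem:path}}\label{sec:pathwise}

\begin{proof}
For a pure policy $\upsilon$ and joint policies $\sigma^{<k}=(\sigma^1,\dots,\sigma^{k-1})$, define
\[
\Psi_k(\upsilon;\sigma^{<k})=\sup_{f\in\cF}\Big\{V_f(\upsilon)-V(\upsilon)-c\eta\sum_{t<k}\ell(\sigma^t;f,\upsilon)\Big\}.
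\]

\emph{Step 1: equilibrium.} Choosing $f=f^{\upsilon'}$ in the definition of $\oV^k(\upsilon')$ gives $V(\upsilon')-\oV^k(\upsilon')\le\eta L^{k-1}(f^{\upsilon'},\upsilon')$. Add $\oV^k(\upsilon)-V(\upsilon)$ to both sides and use \eqref{eq:loss} inside the supremum defining $\oV^k(\upsilon)$ on the right. We obtain
\[
\big[V(\upsilon')-V(\upsilon)\big]-\big[\oV^k(\upsilon')-\oV^k(\upsilon)\big]\le\eta\beta^k+\Psi_k(\upsilon;\pi^{<k}).
\]
Put $\upsilon'=\phi(\upsilon)$ with $\phi\in\Phi$, and average over $\upsilon\sim\pi^k$. The second bracket has mean at most $0$, because $\pi^k$ is an equilibrium. Hence
\begin{align}\label{eq:step1}
\Gap(\pi^k;V)\le\eta\beta^k+\EE_{\upsilon\sim\pi^k}\Psi_k(\upsilon;\pi^{<k}).
\end{align}

\emph{Step 2: averaging.} The run is fixed, so $\pi^1,\dots,\pi^K$ are fixed distributions on $\Pi$. Draw $\upsilon^k\sim\pi^k$ independently for $k\in[K]$, and let $\EE'$ average over these draws only. For $t<k$ and each $f$, independence gives
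\[
\ell(\pi^t;f,\upsilon^k)=\EE'\big[\ell(\upsilon^t;f,\upsilon^k)\mid\upsilon^k\big].
\]
A supremum of averages is at most the average of the suprema, so
\begin{align}\label{eq:step2}
\sum_{k=1}^K\EE_{\upsilon\sim\pi^k}\Psi_k(\upsilon;\pi^{<k})\le\EE'\sum_{k=1}^K\Psi_k(\upsilon^k;\upsilon^{<k})\le\frac d{c\eta}+6dH.
\end{align}
The last bound holds for every outcome of the draws: it is \eqref{eq:madc} with $\mu=1/(c\eta)$, maximized over each $f^k$ separately. Sum \eqref{eq:step1} over $k$ and apply \eqref{eq:step2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{sec:conc}

\begin{proof}
Let $\cU_j$ be the set of functions $u$ used in \eqref{eq:dom} for $\cG_j$. For each such $u$, put
\[
Y_u^k=\prod_{t<k}u(z^t)\exp\big(1-\EE_{\pi^t}u\big).
\]
Condition on the history up to the choice of $\pi^t$, \emph{before} $\zeta^t$ is drawn. The $t$-th factor then has mean $xe^{1-x}\le1$, where $x=\EE_{\pi^t}u$. Thus $\EE Y_u^k\le1$. By \eqref{eq:dom}, $\exp W^k(\cG_j)\le e\sum_{u\in\cU_j}Y_u^k$. Convexity of the exponential now gives
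\[
\exp\Big(\frac1{mK}\sum_{j,k}W^k(\cG_j)\Big)\le\frac e{mK}\sum_{j,k}\sum_{u\in\cU_j}Y_u^k.
\]
The right side has mean at most $eM$. By Markov's inequality, it exceeds $eM/\delta$ with probability at most $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:traj}}\label{sec:prooftraj}

\begin{proof}
We repeat \S\ref{sec:mb} with whole trajectories. For $f\in\cF$ with upper bracket function $g_2$, put
\[
Z(\zeta,\tau)=\frac12\log\frac{p_{f^*}^\zeta(\tau)}{p_f^\zeta(\tau)},\qquad D(\pi)=\frac{\ell(\pi;f)}{8H},\qquad u(\zeta,\tau)=\sqrt{\frac{g_2(\zeta,\tau)}{p_{f^*}^\zeta(\tau)}}.
\]
Lemmas~\ref{lem:bracket} and~\ref{lem:chain} give \eqref{eq:dom} for pure $\pi$, and averaging gives it for all $\pi$. So the set $\cG$ of these pairs is $\Btr(1/K)$-dominated. The initial law and the policy cancel in the likelihood ratio, so $2\sum_{t<k}Z(z^t)=L^{k-1}(f)-L^{k-1}(f^*)$. Hence \eqref{eq:loss} holds with $c=1/(4H)$ and $\beta^k=2W^k(\cG)$. Apply Lemmas~\ref{lem:path} and~\ref{lem:conc}.
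\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{sec:proofcounter}

\begin{proof}
\emph{The game.} The actions are $0,1,\dots,H^2$, and the pure policy $a$ always plays action $a$. The states are a start state, an absorbing state $\star$, and disjoint sets $C_0,\dots,C_{H^2}$ of size $2KH$ each. From the start, action $a$ leads to a uniform state of $C_a$. From a state of $C_a$, every action leads to a uniform state of $C_a$. The reward is $1$ for playing action $0$ at step $1$, it is $2$ for being at $\star$ at step $2$, and it is $0$ otherwise. Thus $V(0)=1$ and $V(a)=0$ for $a\ge1$.

Let $\varepsilon=1/(KH)\le1/4$. The class $\cF$ consists of $f^*$ and one model $f_{a,S}$ for each $a\ge1$ and each $S\subset C_a$ of size $KH$. The model $f_{a,S}$ differs from $f^*$ in two ways:
\begin{itemize}
\item From the start, action $a$ leads to $\star$ with probability $1-\varepsilon$, and otherwise to a uniform state of $C_a$.
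\item From $C_a\setminus S$, every action leads to $\star$.
\end{itemize}
It assigns the value $2(1-\varepsilon)$ to policy $a$ and the true value to every other pure policy.

\emph{Brackets.} Fix $a\ge1$, and bracket the trajectory laws of the models $f_{a,S}$ by their pointwise minimum and maximum over $S$. These differ only on trajectories that spend some number $j\in[H]$ of steps in $C_a$. Compare with the process that, after action $a$, makes exactly $j$ uniform draws from $C_a$ and then moves to $\star$. For every policy and every $S$, such a trajectory has probability at most $\varepsilon$ times its probability under this process. Summing over trajectories and over $j$, the width is at most $H\varepsilon=1/K$. One more bracket contains $f^*$, so $\Btr(1/K)\le H^2+1$.

\emph{The MADC.} Under policy $a$, each of $s_2,\dots,s_H$ lies outside $S$ with probability $1/2$, and there the two kernels have disjoint supports. So
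\[
\ell(a;f_{a,S})=(1-\sqrt\varepsilon)+(H-1)/2\ge H/2.
\]
Given sequences $(f^k)$ and $(\upsilon^k)$, let $m_a$ count the indices $k$ for which $\upsilon^k=a$ and $f^k=f_{a,S}$ for some $S$. Only these indices have a prediction error, and each pair of indices counted by $m_a$ adds at least $H/2$ to the training error. The left side of \eqref{eq:madc} is therefore at most
\[
\sum_{a:\,m_a\ge1}\Big(2+2(m_a-1)-\frac{H(m_a-1)^2}{4\mu}\Big)\le H^2\Big(2+\frac{4\mu}H\Big)=4H\mu+2H^2.
\]
Hence $d\le4H$.

\emph{The regret.} Add the constant $\eta L^{k-1}(f^*)$ to all payoffs in episode $k$, which does not change the equilibria. No model has smaller loss than $f^*$, so policy $0$ has payoff $1$. Suppose policy $a\ge1$ has been executed $q$ times. At most $KH$ states of $C_a$ have been seen, so some $S$ contains them all. For this $S$, $L^{k-1}(f_{a,S})-L^{k-1}(f^*)=q\log(KH)$. So policy $a$ has payoff at least $3/2-\eta q\log(KH)$, which exceeds $1$ whenever
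\[
q<q_0:=\frac{\sqrt K}{8\log(KH)}=\frac{\sqrt K}{10\log K}.
\]
If $k-1<H^2q_0$, then some $a\ge1$ has been executed fewer than $q_0$ times. With one agent, every equilibrium is supported on the maximizers of the payoff. So $\pi^k$ puts no mass on policy $0$, and episode $k$ contributes regret $1$. Hence $\Reg(K)\ge H^2q_0=K/(10\log K)$.
\end{proof}

\section{Technical Tools}

Both facts are standard; see \cite{vdG,FKQR} for versions. The second is used only for Theorem~\ref{thm:traj}.

\begin{lemma}\label{lem:bracket}
Let $p,q$ be probability densities, and let $g\ge q$ satisfy $\int(g-q)\le\varepsilon$. Then $\int\sqrt{gp}\le1-\frac12\Hel^2(p,q)+\varepsilon$.
\end{lemma}
\begin{proof}
Since $\frac12(x+y)^2\le x^2+y^2$ and $(\sqrt g-\sqrt q)^2\le g-q$,
\[
\Hel^2(p,q)\le\int(\sqrt p-\sqrt g)^2+\int(\sqrt g-\sqrt q)^2\le\Big(2+\varepsilon-2\int\sqrt{gp}\Big)+\varepsilon.\qedhere
\]
\end{proof}

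\begin{lemma}\label{lem:chain}
For every model $f$ and pure policy $\zeta$, $\ell(\zeta;f)\le4H\,\Hel^2(p_f^\zeta,p_{f^*}^\zeta)$.
\end{lemma}
\begin{proof}
Fix $h$. Let $P$ and $Q$ be the laws of $(s_h,a_h,s_{h+1})$ under $\zeta$ in the models $f^*$ and $f$. Let $P'$ draw $(s_h,a_h)$ as in $P$ and then $s_{h+1}$ from $\PP_{h,f}$. The $h$-th term of $\ell(\zeta;f)$ equals $\Hel^2(P,P')$. Also, $\Hel(Q,P')$ equals the distance between the $(s_h,a_h)$-marginals of $Q$ and $P$. Taking marginals does not increase $\Hel$, so
\[
\Hel(P,P')\le\Hel(P,Q)+\Hel(Q,P')\le2\Hel(p_f^\zeta,p_{f^*}^\zeta).
\]
Square and sum over $h$.
\end{proof}

\end{document}
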